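# Gradient Descent from Near-Identity Initialization Can Take Exponential Time in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Initializing layers near the identity is a standard way of making very deep networks trainable, and deep linear networks are the usual model for studying why it works. Shamir (COLT 2019) proved that for scalar layers, gradient descent from such an initialization can need a number of iterations exponential in depth. He left the case of matrix layers open. There, experiments suggest exponential time for one common noise level and polynomial time for another. We prove that the time is exponential for *both* noise levels, in *every* fixed dimension, and for *every* target with negative determinant. The result covers gradient flow, and gradient descent with step sizes up to a constant under the usual sufficient decrease condition. The proof starts from an idea of Razin and Cohen, that balanced gradient flow cannot change the sign of a determinant, and shows that this obstruction survives noise and discretization for exponentially long. In contrast, a broad class of targets with positive determinant is learned in a number of iterations independent of depth. In dimension two, at the lower noise level, the sign of the determinant decides between these behaviors for almost every target.

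## 1 Introduction

A basic question in the theory of deep learning is how the cost of gradient-based training grows with depth. Under zero-mean random initialization, the gradients of a narrow network are exponentially small from the outset. Residual architectures avoid this by placing each layer near the identity. One may therefore hope that they can be trained in time polynomial in depth.

The simplest model in which to examine this hope is the *deep linear network*. It fits a target $Y\in\mathbb R^{d\times d}$ by running gradient descent on a product $W_LW_{L-1}\cdots W_1$. Shamir [15] showed that for $d=1$ the hope is false: if the target is negative, near-identity initialization leads to $e^{\Omega(L)}$ iterations. His argument is specific to scalars, and he studied higher dimensions by experiment.

**Question 1** (based on [15], informally stated). *Does gradient descent from random near-identity initialization require time exponential in depth also when $d\ge2$?*

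The experiments used $d=25$ and $Y=-I$, with each layer initialized as the identity plus Gaussian noise. Run time appeared exponential when the entries of the noise had variance $1/(dL)^2$, but polynomial when they had variance $1/(dL)$ (see also [16]). Shamir noted that a theory might have to tell these two variances apart, and that it was unclear how to do so.

**Question 2** (based on [15], informally stated). *Does noise of variance $1/(dL)$ restore polynomial run time?*

In this paper we answer Question 1 affirmatively and Question 2 negatively. We prove a lower bound of $e^{\Omega(L)}$ iterations that includes both experimental settings, and goes beyond them in two respects:

*(i)* it holds for every target with negative determinant, of which $-I_{25}$ is one; and

*(ii)* it holds for every initialization that is close enough to the identity and has bounded loss, so that even noise chosen with knowledge of the target does not help.

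Our starting point comes from work on a different subject. To show that implicit regularization in matrix completion is not norm minimization, Razin and Cohen [14] observed that gradient flow from a *balanced* initialization preserves the sign of the product's determinant. They then placed all solutions on the other side of that barrier. Noisy initializations are not balanced, and neither are the iterates of gradient descent, so in our setting the barrier is not absolute. We show that it cannot be crossed in less than exponential time. We also show that the determinant is the relevant quantity, by proving depth-independent convergence for many targets on the near side of the barrier.

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 states the results with proof sketches, and Section 5 concludes. Extensions and complete proofs are in the appendices.

## 2 Related work

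**Lower bounds.** Shamir [15] treats $d=1$, under both zero-mean and near-identity initialization. Hu, Xiao and Pennington [12] extend the zero-mean result to matrix layers. That phenomenon is driven by exponentially small initial gradients, which do not occur near the identity.

Bartlett, Helmbold and Long [6] show that gradient descent started *exactly* at the identity fails on a *symmetric* target with a negative eigenvalue (see also [2]). In that case the problem decouples into scalar ones. They remark that, by continuity, convergence is slow from sufficiently close initializations. This does not quantify the noise that can be tolerated.

Closest to our approach is Theorem 3 in the extended version of [14]. For a $2\times2$ completion problem, it bounds the time during which gradient flow keeps the sign of the determinant, provided that unbalancedness is exponentially small in $L$. Questions 1 and 2 involve unbalancedness of order roughly $1/L$ and $1/\sqrt L$.

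**Upper bounds.** Hardt and Ma [11] show that targets with positive determinant admit near-identity factorizations. Efficient convergence is known in the following settings:

- targets that are close to the identity, or symmetric positive definite [6];
- approximately balanced initializations whose loss is below that of every singular matrix [2];
- sufficiently wide networks [8, 12];
- initializations whose last layer is zero [16];
- residual networks with scalar output, under gradient flow [13].

Our Theorem 2 adds non-symmetric targets that are far from the identity.

**Techniques.** Conservation of unbalancedness is due to [3, 9], and the dynamics of balanced networks to [3, 4]. Bounding the length of a trajectory through a gradient inequality is Łojasiewicz's method (see [1], and [5] for linear networks). Our contribution to it is an inequality with the right dependence on depth. We also use an invariant cone argument, a standard device in hyperbolic dynamics.

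## 3 Deep linear networks near the identity

Fix an invertible target $Y\in\mathbb R^{d\times d}$. For layers $W_1,\dots,W_L\in\mathbb R^{d\times d}$, write $W_{j:i}:=W_j\cdots W_i$, with empty products equal to $I$. The loss and the training objective are

$$\ell(W):=\tfrac12\|W-Y\|_F^2,\qquad \phi(W_1,\dots,W_L):=\ell(W_{L:1}).$$

This is linear regression with whitened inputs. Appendix A treats general inputs. Gradient descent performs

$$W_l(t+1)=W_l(t)-\eta_t\nabla_l(t),\qquad \nabla_l:=\frac{\partial\phi}{\partial W_l}=W_{L:l+1}^\top\,(W_{L:1}-Y)\,W_{l-1:1}^\top .$$

We write $\phi(t)$ for the objective at iteration $t$, and $g(t):=(\sum_l\|\nabla_l(t)\|_F^2)^{1/2}$ for the norm of the gradient. The *elapsed time* is $\tau(T):=\sum_{t<T}\eta_t$.

**Definition 1.** Let $\alpha\in(0,1)$ and $\bar\eta\in(0,1]$. A run is *$(\alpha,\bar\eta)$-admissible up to iteration $T$* if for all $t<T$,

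$$0<\eta_t\le\bar\eta\qquad\text{and}\qquad \phi(t+1)\le\phi(t)-\alpha\,\eta_t\,g(t)^2. \tag{1}$$

The second requirement is the Armijo sufficient decrease condition. Backtracking line search always satisfies it. With $\alpha=1/2$, so does any step size not exceeding the inverse of the local smoothness constant. Step sizes may otherwise be chosen adaptively in any way. Gradient flow is a limiting case (Appendix A).

*Gaussian near-identity initialization with variance $\nu^2$* sets $W_l(0)=I+M_l$, where all entries of $M_1,\dots,M_L$ are independent $\mathcal N(0,\nu^2)$. Throughout, $d$ and $Y$ are fixed while $L$ grows.

## 4 The sign of the determinant can cost exponential time

Subsection 4.1 describes the barrier. Subsection 4.2 shows that trajectories are short, and Subsection 4.3 deduces that crossing the barrier takes exponential time. Subsection 4.4 turns to targets for which no crossing is needed.

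### 4.1 A barrier

**Proposition 1.** *If $\det(W)\cdot\det(Y)<0$, then $\ell(W)\ge\frac12\sigma_{\min}(Y)^2$.*

*Proof.* The segment from $W$ to $Y$ contains a singular matrix, and every singular matrix is at distance at least $\sigma_{\min}(Y)$ from $Y$. ∎

Thus, to learn a target with negative determinant from near the identity, some layer has to change the sign of its determinant.

### 4.2 Trajectories are short

Proposition 2 below says that the distance traveled grows at most logarithmically with time, with a coefficient that shrinks with depth. It assumes nothing about balancedness.

**Proposition 2.** *For every $B,K>0$ and $\alpha\in(0,1)$ there is $C_1=C_1(Y,B,K,\alpha)$ such that the following holds at every depth $L$. Suppose a run is $(\alpha,1)$-admissible up to $T$, that $\phi(0)\le B$, and that $\|W_l(t)\|_2\le K$ for all $l$ and all $t<T$. Then*

$$\sum_{t<T}\eta_t\,g(t)\;\le\; C_1\Big(1+\frac{\ln(2+\tau(T))}{\sqrt L}\Big). \tag{2}$$

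*Proof sketch (complete proof in Subappendix B.3).* The $L$ matrices $\nabla_l^\top W_l$ have a common spectrum. Their spectral radius $\rho$ therefore satisfies $g\gtrsim\sqrt L\rho$. We bound the distance $\delta$ between the loss and its nearest critical value by $\rho$ plus a higher-order term. This gives $g\gtrsim\min\{\sqrt L\,\delta,\ \delta^{d/(d+1)}\}$. Integrating $1/g$ against the decrease in loss yields (2). ∎

### 4.3 Crossing the barrier takes exponential time

Proposition 2 alone does not stop a single layer from becoming singular. Our main result states that this does not happen for exponentially long.

**Theorem 1.** *Let $d\ge1$, let $Y\in\mathbb R^{d\times d}$ be invertible, and let $B>0$ and $\alpha\in(0,1)$. There are $c>0$, $\bar\eta\in(0,1]$ and $L_0$, depending only on these, such that the following holds for all $L\ge L_0$. Suppose that*

$$\phi(0)\le B\qquad\text{and}\qquad\|W_l(0)^\top W_l(0)-I\|_2\le L^{-2/5}\quad\text{for all } l. \tag{3}$$

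*If the run is $(\alpha,\bar\eta)$-admissible up to $T$ and $\tau(T)\le e^{cL}$, then for all $l$ and all $t\le T$,*

$$\sigma_{\min}(W_l(t))>\tfrac12\qquad\text{and}\qquad\operatorname{sign}\det W_l(t)=\operatorname{sign}\det W_l(0).$$

*Consequently, if $\det(W_{L:1}(0))\cdot\det(Y)<0$, then $\phi(T)\ge\frac12\sigma_{\min}(Y)^2$.*

Since $\eta_t\le1$, the condition $\tau(T)\le e^{cL}$ holds whenever $T\le e^{cL}$.

*Proof sketch (complete proof in Subappendix B.4).* Suppose some layer acquires a small singular value. By approximate balancedness, so does a long stretch of adjacent layers. Within this stretch we select a layer that travels little.

We track this layer with a potential that involves only sums of squared singular values cut off at spectral gaps. A gap in one layer is shared by the following layers, and this forces $\nabla_l^\top W_l$ to be nearly block triangular. The potential therefore changes at rate $O(\rho)=O(g/\sqrt L)$, up to negligible errors.

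By Proposition 2, its total change is of order $\ln(\tau)/L$ plus small terms. The change must be of constant size, so $\ln\tau=\Omega(L)$. ∎

Gaussian initialization satisfies (3) for all variances up to order $1/L$.

**Corollary 1.** *Let $\det(Y)<0$, $b>0$ and $\alpha,p\in(0,1)$. There are $c,\bar\eta,L_0>0$ such that, for $L\ge L_0$ and $0\le\nu^2\le b/L$, Gaussian near-identity initialization has the following property with probability at least $1-p$. Every $(\alpha,\bar\eta)$-admissible run satisfies $\phi(t)\ge\frac12\sigma_{\min}(Y)^2$ for all $t\le e^{cL}$.*

*Proof.* We have $\mathbb E[W_l(0)^\top W_l(0)]=(1+d\nu^2)I$, and hence $\mathbb E\|W_{L:1}(0)\|_F^2\le de^{db}$. By Markov's inequality, $\phi(0)\le B:=\|Y\|_F^2+2de^{db}/p$ with probability at least $1-p/2$.

A union bound over all entries shows that $\max_l\|M_l\|_F\le\frac13L^{-2/5}$, except with probability $2Ld^2\exp(-L^{1/5}/(18d^2b))$. This is below $p/2$ for large $L$. On these two events, (3) holds and every layer has positive determinant. Theorem 1 applies. ∎

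Since $\det(-I_{25})=-1$, Corollary 1 covers the target in the experiments of [15], with both $\nu^2=1/(dL)^2$ and $\nu^2=1/(dL)$. This answers Questions 1 and 2. Our threshold $L_0$ is large, so we make no prediction for the depths that were simulated. The conclusion is that the polynomial growth observed there cannot persist.

### 4.4 Targets with positive determinant

One may ask whether slow convergence is simply the price of a distant target. Theorem 2 below shows that it is not. We denote singular values by $\sigma_1\ge\dots\ge\sigma_d$, and their sum by $\|\cdot\|_*$.

**Theorem 2.** *Let $d\ge2$ and $\det(Y)>0$. Assume that either*

*(a) $\operatorname{tr}(Y)>\|Y\|_*-2\sigma_{d-1}(Y)-2\sigma_d(Y)$; or*

*(b) $Y$ is normal and has no negative real eigenvalue.*

*Then there are $h_0,c,C>0$, depending only on $Y$, such that the following holds. Let $h\in(0,h_0]$, and use Gaussian near-identity initialization with $\nu^2=o(1/L)$. With probability tending to $1$ as $L\to\infty$, gradient descent with constant step size $h/L$ satisfies the decrease condition in (1) with $\alpha=1/2$, and*

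$$\phi(t)\le Ce^{-cht}\qquad\text{for all }t\ge0.$$

*The same is true for every target in some neighborhood of $Y$.*

*Proof sketch (complete proof in Subappendix B.5).* Consider gradient flow from the exact identity, and let $Q$ be the orthogonal polar factor of the product. We show that $\langle Q,Y\rangle$ never decreases. Under (a), it starts above all its non-maximal critical values, so $Q$ aligns with $Y$ before any singular value can collapse. Under (b), each eigenvalue moves along a segment that avoids the origin. In both cases all layers stay within $O(1/L)$ of the identity, and a stability argument transfers this to noisy gradient descent. ∎

For $d=2$, condition (a) reads $\operatorname{tr}(Y)>-\|Y\|_*$. This fails only when $Y$ is symmetric negative definite, so we obtain a dichotomy.

**Corollary 2.** *Let $Y\in\mathbb R^{2\times2}$ be invertible and not symmetric negative definite, and let $\nu^2=o(1/L)$. At each iteration, start from step size $h/L$, where $h=h(Y)$ is small enough, and halve it until (1) holds with $\alpha=1/2$. With probability tending to $1$, the number of iterations needed to reach loss $\epsilon<\frac12\sigma_{\min}(Y)^2$ is:*

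- *$O(\ln(2+1/\epsilon))$, independently of depth, if $\det(Y)>0$;*
- *at least $e^{\Omega(L)}$, if $\det(Y)<0$.*

*Proof.* The first case is Theorem 2, under which no halving occurs. In the second case, $W_{L:1}(0)\to I$ in probability (see Subappendix B.5). So (3) holds with a fixed $B$ with probability tending to $1$, and Theorem 1 applies. ∎

The results also show that the parity of the dimension matters near the target $-I$. For odd $d$, all targets close to $-I$ need exponential time. For even $d$, the matrix $-I$ is a limit of rotations that satisfy (b). Hence, when $\nu^2=o(1/L)$, there are open sets of targets arbitrarily close to it that are learned in depth-independent time.

## 5 Summary

It was open whether the exponential cost of depth under near-identity initialization extends beyond scalar networks, and whether larger noise removes it. We showed that it occurs in every dimension, for all noise variances $O(1/L)$, and for every target with negative determinant. The determinant obstruction, used in [14] to study implicit regularization, thus also limits the speed of optimization.

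Three matters remain open. First, our lower bound for gradient descent assumes sufficient decrease, so it does not cover oscillatory training with large steps. Second, we did not track the dependence of constants on $d$, which would be needed to let width grow with depth. Third, Theorem 2 does not cover all targets with positive determinant. In particular, it does not cover $-I$ itself in even dimension.

## A Extensions of the lower bound

**Gradient flow.** Under gradient flow, the length traveled by time $\tau$ is at most $\sqrt{\tau\phi(0)}$, so the flow exists for all times. Fix $L$ and a time $\tau\le e^{cL}$. As the constant step size $\tau/T$ tends to zero, the first $T$ iterates of gradient descent stay in a compact set and converge to the flow. For small enough steps they therefore satisfy (1) with $\alpha=1/2$. Passing to the limit, the loss bounds of Theorem 1 and Corollary 1 hold for gradient flow up to time $e^{cL}$.

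**Inputs that are not whitened.** Let $\ell(W)=\frac12\|(W-Y)X\|_F^2$, with $X\in\mathbb R^{d\times d}$ invertible. Apart from non-negativity, the proof of Theorem 1 uses the form of $\ell$ only through Proposition 1 and Lemma 2 below.

Put $\tilde W=WX$, $\tilde G=\tilde W-YX$ and $G=\nabla\ell(W)=\tilde GX^\top$. Then

$$G^\top W=X(\tilde G^\top\tilde W)X^{-1},\qquad WG^\top=\tilde W\tilde G^\top .$$

Thus Lemma 2 for the target $YX$ implies Lemma 2 for $\ell$. Theorem 1 and Corollary 1 follow, with $\sigma_{\min}(YX)$ in place of $\sigma_{\min}(Y)$ and with constants that also depend on $X$.

## B Deferred proofs

### B.1 Notation

We write $\|\cdot\|$ for the spectral norm of a matrix and the Euclidean norm of a vector, and $\rho(\cdot)$ for the spectral radius. Eigenvalues of symmetric matrices are listed in *increasing* order, $\lambda_1\le\dots\le\lambda_d$. The *$k$-th gap* is $\lambda_{k+1}-\lambda_k$. When it is positive, $\Pi^k(P)$ denotes the orthogonal projector onto the eigenvectors of the $k$ smallest eigenvalues of $P$.

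The symbols $C$, $c'$ and $O(\cdot)$ stand for positive constants that may change between occurrences. They never depend on $L$, on the iteration, or on the constants $c$ and $\bar\eta$ of Theorem 1.

We use three classical facts about symmetric matrices $P,P'$ (see [7]).

- *Weyl:* $|\lambda_i(P)-\lambda_i(P')|\le\|P-P'\|$.
- *Ky Fan:* the minimum of $\operatorname{tr}(\Pi P)$ over orthogonal projectors of rank $k$ is $\sum_{i\le k}\lambda_i(P)$.
- *Davis–Kahan:* if both $k$-th gaps are at least $\gamma$, then $\|\Pi^k(P)-\Pi^k(P')\|\le C_d\|P-P'\|/\gamma$.

### B.2 Useful lemmas

#### B.2.1 Deep linear networks

Let $W=W_{L:1}$ and $G=W-Y$. Define

$$P_l:=W_l^\top W_l,\qquad D_l:=P_{l+1}-W_lW_l^\top,\qquad H_l:=W_{l-1:1}\,G^\top\,W_{L:l},$$

where $H_l$ is defined for $1\le l\le L+1$. The formula for $\nabla_l$ gives

$$H_l=\nabla_l^\top W_l,\qquad H_{l+1}=W_l\nabla_l^\top,\qquad H_{l+1}W_l=W_lH_l. \tag{4}$$

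In particular, all $H_l$ have the same spectrum as $H_1=G^\top W$. We denote their common spectral radius by $\rho$. Let

$$a:=\|G^\top W\|_F+\|WG^\top\|_F=\|H_1\|_F+\|H_{L+1}\|_F.$$

If $\|W_l\|\le K$ for all $l$, then $\rho\le\|H_l\|\le K\|\nabla_l\|_F$ for all $l\le L$. Hence

$$\rho\le Kg/\sqrt L,\qquad a\le2Kg. \tag{5}$$

By (4), one step of gradient descent gives

$$P_l(t+1)=P_l(t)-\eta_t(H_l+H_l^\top)+\eta_t^2\,\nabla_l^\top\nabla_l, \tag{6}$$

$$D_l(t+1)=D_l(t)+\eta_t^2\big(\nabla_{l+1}^\top\nabla_{l+1}-\nabla_l\nabla_l^\top\big), \tag{7}$$

with the right-hand sides evaluated at iteration $t$.

#### B.2.2 Technical

**Lemma 1** (consequence of [10]). *For $A,A'\in\mathbb R^{d\times d}$,*

$$\rho(A')\le\rho(A)+(\|A\|+\|A'\|)^{1-1/d}\|A-A'\|^{1/d}.$$

*Proof.* Let $z$ be an eigenvalue of $A'$. The smallest singular value of $A-zI$ is at most $\|A-A'\|$, and the others are at most $\|A\|+\|A'\|$. Their product is $|\det(A-zI)|$, which is at least $\operatorname{dist}(z,\operatorname{spec}A)^d$. ∎

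Define the finite set

$$\mathcal V:=\Big\{\tfrac12\sum\nolimits_{i\in\mathcal I}\sigma_i(Y)^2:\ \mathcal I\subseteq\{1,\dots,d\}\Big\},$$

and let $\delta(u):=\operatorname{dist}(u,\mathcal V)$.

**Lemma 2.** *There is $C=C(Y,B)$ such that every $W$ with $\ell(W)\le B$ satisfies $\delta(\ell(W))\le C(\rho+a^{1+1/d})$.*

*Proof.* Since $0\in\mathcal V$, the left side is at most $B$. We may therefore assume $a\le1$.

Multiplying $W$ and $Y$ by the same orthogonal matrices on the left and right changes none of the quantities involved. So assume that $W=\Sigma$ is diagonal with entries $s_i\ge0$. Let $y=\sigma_{\min}(Y)$. Put an index $i$ in block 1 if $s_i>y/2$, and in block 2 otherwise. Either block may be empty.

From $\|\Sigma G\|_F,\|G\Sigma\|_F\le a$ we get that $G_{11},G_{12},G_{21}$ are $O(a)$. Hence so are $Y_{12}$ and $Y_{21}$. Every row of $Y$ has norm at least $y$. So for $i$ in block 2, row $i$ of $G$ has norm at least $y/2$, and thus $s_i\le2a/y$. Using $Y_{22}=\Sigma_2-G_{22}$, we obtain

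$$\ell(W)=\tfrac12\|Y_{22}\|_F^2+\operatorname{tr}(\Sigma_2G_{22})+O(a^2). \tag{8}$$

*The first term in (8) is within $O(a^2)$ of $\mathcal V$.* Let $\Pi$ be the coordinate projector onto block 2. Write $Y^\top Y=\sum_\mu\mu E_\mu$, where $\mu$ runs over the distinct eigenvalues and $E_\mu$ are the spectral projectors.

The commutator of $Y^\top Y$ and $\Pi$ is $O(a)$, so $E_\mu\Pi E_{\mu'}=O(a)$ for $\mu\ne\mu'$. The matrix $\Pi_\mu:=E_\mu\Pi E_\mu$ has eigenvalues in $[0,1]$, and

$$\Pi_\mu-\Pi_\mu^2=\sum\nolimits_{\mu'\ne\mu}E_\mu\Pi E_{\mu'}\Pi E_\mu=O(a^2).$$

So $\operatorname{tr}\Pi_\mu$ is within $O(a^2)$ of an integer between $0$ and $\operatorname{rank}E_\mu$. The claim now follows from

$$\|Y_{22}\|_F^2+\|Y_{12}\|_F^2=\operatorname{tr}(Y^\top Y\,\Pi)=\sum\nolimits_\mu\mu\operatorname{tr}\Pi_\mu .$$

*The second term in (8) is $O(\rho+a^{1+1/d})$.* The matrix $\Sigma G$ has spectral radius $\rho$ and Frobenius norm at most $a$. Its lower left block $\Sigma_2G_{21}$ is $O(a^2)$. Setting this block to zero gives a block triangular matrix, whose eigenvalues include those of $\Sigma_2G_{22}$. By Lemma 1, they have modulus at most $\rho+O(a^{1+1/d})$.

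Since $a^2\le a^{1+1/d}$, the proof is complete. ∎

**Lemma 3.** *Given $d$ and $K,\gamma>0$, there are $c_2,C_2>0$ with the following property. Let $A_0,\dots,A_m\in\mathbb R^{d\times d}$ be invertible with norms at most $K$. Suppose that*

$$\|A_{j+1}^\top A_{j+1}-A_jA_j^\top\|\le\varepsilon\quad(0\le j<m),\qquad\text{where }0<m\varepsilon\le c_2.$$

*Suppose also that the $k$-th gap of $A_0^\top A_0$ is at least $\gamma$, where $0<k<d$. Let $\Pi=\Pi^k(A_0^\top A_0)$ and $A=A_{m-1}\cdots A_0$. If $H'A=AH$, then*

$$|\operatorname{tr}(\Pi H)|\le d\,\rho(H)+C_2\,\varepsilon\|H\|+C_2\,e^{-c_2m}\big(\|H\|+\|H'\|\big).$$

*Proof.* Define $0<s<r\le K$ by

$$s^2=\lambda_k(A_0^\top A_0)+\gamma/4,\qquad r^2=s^2+\gamma/2.$$

Put $\beta=(r-s)/5$, so that $\beta\ge\gamma/(20K)$.

The matrices $A_j^\top A_j$ and $A_jA_j^\top$ have the same spectrum. If $c_2\le\gamma/4$, Weyl's inequality therefore shows that each $A_j$ has $k$ singular values at most $s$, and $d-k$ singular values at least $r$.

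Let $\Pi_j=\Pi^k(A_j^\top A_j)$ and $\Pi_j'=\Pi^k(A_jA_j^\top)$. Then $A_j\Pi_j=\Pi_j'A_j$. By Davis–Kahan, $\|\Pi_{j+1}-\Pi'_j\|=O(\varepsilon)$.

For a sequence of vectors $x_{j+1}=A_jx_j$, let $p_j=\|\Pi_jx_j\|$ and $q_j=\|(I-\Pi_j)x_j\|$. With $\kappa=C\varepsilon>0$, we have

$$p_{j+1}\le sp_j+\kappa(p_j+q_j),\qquad q_{j+1}\ge rq_j-\kappa(p_j+q_j).$$

Take $c_2$ small enough that $\kappa\le\beta/2$. Say that $x_j$ is *in the cone* if $\kappa p_j\le\beta q_j$. There are two cases.

- If $x_j$ is in the cone, then $q_{j+1}\ge(r-2\beta)q_j=(s+3\beta)q_j$. Also $\kappa p_{j+1}\le\beta(s+\beta)q_j\le\beta q_{j+1}$, so $x_{j+1}$ is in the cone.
- If $x_j$ is not in the cone, then $q_j<p_j$, so $p_{j+1}\le(s+\beta)p_j$.

Let $\mathcal U=\ker\Pi$ and $\mathcal S=\ker((I-\Pi_m)A)$. Vectors in $\mathcal U$ start in the cone, so

$$\|(I-\Pi_m)Au\|\ge(s+3\beta)^m\|u\|\qquad(u\in\mathcal U). \tag{9}$$

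Thus $\mathcal U\cap\mathcal S=\{0\}$. Since $\dim\mathcal U=d-k$ and $\dim\mathcal S\ge k$, we get $\mathbb R^d=\mathcal S\oplus\mathcal U$.

A sequence starting at a non-zero $v\in\mathcal S$ never enters the cone, since otherwise $q_m>0$. Hence

$$\|(I-\Pi)v\|\le(\kappa/\beta)\|\Pi v\|,\qquad\|Av\|\le(s+\beta)^m\|v\|\qquad(v\in\mathcal S). \tag{10}$$

Let $\tilde\Pi$ be the projector onto $\mathcal S$ along $\mathcal U$. Then $\Pi\tilde\Pi=\Pi$, so (10) gives $\|\tilde\Pi-\Pi\|\le\kappa/\beta$.

For $v\in\mathcal S$, put $u=(I-\tilde\Pi)Hv\in\mathcal U$. Then

$$(I-\Pi_m)Au=(I-\Pi_m)AHv=(I-\Pi_m)H'Av.$$

By (9) and (10), the matrix $E:=(I-\tilde\Pi)H\tilde\Pi$ therefore satisfies

$$\|E\|\le2\Big(\frac{s+\beta}{s+3\beta}\Big)^m\|H'\|\le2e^{-2\beta m/K}\|H'\|.$$

The subspace $\mathcal S$ is invariant under $H-E$, and the trace of the restriction is $\operatorname{tr}(\tilde\Pi H)$. Hence $|\operatorname{tr}(\tilde\Pi H)|\le d\,\rho(H-E)$.

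Now apply Lemma 1, taking $c_2\le2\beta/(Kd)$. Replacing $\tilde\Pi$ by $\Pi$ changes the trace by $O(\varepsilon\|H\|)$, which completes the proof. ∎

### B.3 Proof of Proposition 2

Write $\delta_t=\delta(\phi(t))$ and $\Delta_t=\phi(t)-\phi(t+1)$. By Lemma 2 and (5),

$$\delta_t\le C\big(g(t)/\sqrt L+g(t)^{1+1/d}\big).$$

Hence, whenever $\delta_t>0$,

$$\frac1{g(t)}\le C\,\psi(\delta_t),\qquad\text{where }\ \psi(x):=\frac1{\sqrt L\,x}+x^{-d/(d+1)}. \tag{11}$$

The intervals $J_t=[\phi(t+1),\phi(t)]$ lie in $[0,B]$ and have disjoint interiors. For $u\in J_t$ we have $\delta(u)\le\delta_t+\Delta_t$. Put $\delta_*=1/(2+\tau(T))$, and divide the steps $t<T$ into three classes.

*Steps with $\Delta_t>\delta_t$.* Here $\delta(u)\le2\Delta_t$ on $J_t$. By (1) and $\eta_t\le1$,

$$\eta_tg(t)\le\sqrt{\Delta_t/\alpha}\le C\int_{J_t}\delta(u)^{-1/2}\,du.$$

Since $\mathcal V$ is finite, $\delta^{-1/2}$ is integrable on $[0,B]$. These steps contribute $O(1)$ in total.

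*Steps with $\Delta_t\le\delta_t\le\delta_*$.* Here $J_t\subseteq\{u:\delta(u)\le2\delta_*\}$, so the corresponding $\Delta_t$ sum to at most $4|\mathcal V|\delta_*$. By Cauchy–Schwarz and (1), these steps contribute at most

$$\big(\tau(T)\cdot4|\mathcal V|\delta_*/\alpha\big)^{1/2}=O(1).$$

*Steps with $\Delta_t\le\delta_t$ and $\delta_t>\delta_*$.* Here $\delta(u)+\delta_*\le3\delta_t$ on $J_t$, so $\psi(\delta_t)\le3\psi(\delta(u)+\delta_*)$. By (1) and (11),

$$\eta_tg(t)\le\frac{\Delta_t}{\alpha\,g(t)}\le C\int_{J_t}\psi(\delta(u)+\delta_*)\,du.$$

These steps contribute at most

$$C\int_0^B\psi(\delta(u)+\delta_*)\,du=O\big(1+\ln(1/\delta_*)/\sqrt L\big).$$

Adding the three contributions gives (2). ∎

### B.4 Proof of Theorem 1

Set

$$K=2\sqrt d,\qquad\gamma=\frac1{4d},\qquad\varepsilon_0=L^{-2/5},\qquad\xi=\frac{\bar\eta B}{\alpha}.$$

We will take $c$ and $\bar\eta$ small, and then $L_0$ large. Terms written $o(1)$ tend to zero as $L\to\infty$, uniformly over runs.

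By (1),

$$\sum\nolimits_{t<T}\eta_t^2\,g(t)^2\le\xi. \tag{12}$$

In particular, a single step moves a layer by at most $\sqrt\xi$, which we may assume is below $1/2$. Such a step cannot change the determinant's sign for a layer whose singular values exceed $1/2$. So it suffices to show that all singular values of all layers stay in $(1/2,K)$ up to iteration $T$. The bound on $\phi(T)$ then follows from Proposition 1.

Suppose otherwise. Decreasing $T$ if needed, assume that $T\ge1$ is the first iteration at which some singular value leaves $(1/2,K)$.

**Step 1: total movement.** Proposition 2 and (5) apply to the steps $t<T$. For large $L$, they give

$$\Lambda:=\sum_{t<T}\eta_tg(t)\le2C_1c\sqrt L,\qquad\sum_{t<T}\eta_t\rho(t)\le2KC_1c. \tag{13}$$

Take traces in (6), and use $|\operatorname{tr}H_l|\le d\rho$. This yields

$$\operatorname{tr}P_l(T)\le d+d\varepsilon_0+4dKC_1c+\xi<K^2.$$

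So no singular value reaches $K$. Hence some layer $l_0$ has $\lambda_1(P_{l_0}(T))\le1/4$.

**Step 2: choice of a layer.** Define

$$x_l=\sum_{t<T}\eta_t^2\|\nabla_l(t)\|_F^2,\qquad\Lambda_l=\sum_{t<T}\eta_t\|\nabla_l(t)\|_F.$$

By (12), $\sum_lx_l\le\xi$. By (3) and (7),

$$\|D_l(t)\|\le2\varepsilon_0+x_l+x_{l+1}\qquad(t\le T). \tag{14}$$

Let $n=\lfloor L^{3/8}\rfloor$ and $m=\lceil\ln^2L\rceil$. Let $\mathcal J$ be a set of $n$ consecutive layers containing $l_0$. By Weyl's inequality and (14), every $l\in\mathcal J$ satisfies

$$\lambda_1(P_l(T))\le\tfrac14+2n\varepsilon_0+2\xi\le\tfrac13. \tag{15}$$

At least $n/2$ indices $l\in\mathcal J$ also have $l+m\in\mathcal J$. Summing over these indices,

$$\sum_l\Lambda_l\le\sqrt n\,\Lambda,\qquad\sum_l(x_l+\dots+x_{l+m})\le(m+1)\xi,$$

where the first bound is Cauchy–Schwarz. By Markov's inequality, one of these indices satisfies both

$$\Lambda_l\le\frac{6\Lambda}{\sqrt n}\qquad\text{and}\qquad x_l+\dots+x_{l+m}\le\frac{6(m+1)\xi}{n}.$$

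Fix this $l$, and put $\varepsilon=2\varepsilon_0+6(m+1)\xi/n=O(m/n)$. By (14), $\|D_j(t)\|\le\varepsilon$ for $l\le j<l+m$ and $t\le T$. Moreover, with $c_2$ from Lemma 3,

$$m\varepsilon=o(1),\qquad\varepsilon\Lambda_l=O\big(m\sqrt L/n^{3/2}\big)=o(1),\qquad e^{-c_2m}\Lambda=o(1). \tag{16}$$

**Step 3: a potential.** For symmetric $P$, define

$$\Psi(P):=\max_{0\le k\le d}\Big[\sum_{i\le k}\big(1-\lambda_i(P)\big)-\gamma\,k(d-k)\Big].$$

By (3), $\Psi(P_l(0))\le d\varepsilon_0$. Taking $k=1$ and using (15) gives $\Psi(P_l(T))\ge\frac23-\frac14$. For large $L$, therefore,

$$\Psi(P_l(T))-\Psi(P_l(0))\ge\tfrac13. \tag{17}$$

Suppose the maximum defining $\Psi(P)$ is attained at some $0<k<d$. Comparing with $k-1$ and $k+1$ gives

$$\lambda_k\le1-\gamma(d-2k+1),\qquad\lambda_{k+1}\ge1-\gamma(d-2k-1).$$

So the $k$-th gap of $P$ is at least $2\gamma$.

**Step 4: the potential grows slowly.** Fix $t<T$. Let $k$ attain the maximum for $P_l(t+1)$, and let $\Pi^+$ be the corresponding spectral projector. It equals $0$ if $k=0$, and $I$ if $k=d$. By Ky Fan's principle and (6),

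$$\Psi(P_l(t+1))-\Psi(P_l(t))\le\operatorname{tr}\big(\Pi^+(P_l(t)-P_l(t+1))\big)\le2\eta_t\operatorname{tr}\big(\Pi^+H_l(t)\big).$$

If $k\in\{0,d\}$, the right side is at most $2d\,\eta_t\rho(t)$.

Now let $0<k<d$. For small $\xi$,

$$\|P_l(t+1)-P_l(t)\|\le3K\eta_t\|\nabla_l(t)\|_F\le3K\sqrt\xi\le\gamma/2.$$

So the $k$-th gap of $P_l(t)$ is at least $\gamma$. By Davis–Kahan,

$$\|\Pi^+-\Pi^k(P_l(t))\|\le C\eta_t\|\nabla_l(t)\|_F.$$

Apply Lemma 3 with $A_j=W_{l+j}(t)$, $H=H_l(t)$ and $H'=H_{l+m}(t)$. The relation $H'A=AH$ follows from (4), and $m\varepsilon\le c_2$ follows from (16). Also $\|H\|\le K\|\nabla_l(t)\|_F$ and $\|H'\|\le Kg(t)$. In all cases, we obtain

$$\Psi(P_l(t+1))-\Psi(P_l(t))\le2d\,\eta_t\rho(t)+C\varepsilon\,\eta_t\|\nabla_l(t)\|_F+Ce^{-c_2m}\eta_tg(t)+C\eta_t^2g(t)^2.$$

Sum over $t<T$, and use (12), (13) and (16):

$$\Psi(P_l(T))-\Psi(P_l(0))\le4dKC_1c+C\xi+o(1).$$

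The constants $C_1$ and $C$ do not depend on $c$ or $\bar\eta$. For small $c$ and $\bar\eta$ and large $L$, this contradicts (17). ∎

### B.5 Proof of Theorem 2

We first analyze the *reference flow*: gradient flow from $W_l(0)=I$, in the rescaled time $u$ for which $\frac{d}{du}W_l=-\nabla_l/L$.

**Lemma 4.** *Under (a) or (b), there is $R_0=R_0(Y)$ such that the reference flow satisfies $\|W_l(u)-I\|\le R_0/L$ for all $L\ge4$, all $l$ and all $u\ge0$.*

*Proof.* The initialization is balanced, that is, $D_l=0$ for all $l$. We use the following known facts about balanced gradient flow (Theorem 1 of [3]; Lemma 1 and Theorem 3 of [4]), stated in rescaled time. The product $W=W_{L:1}$ obeys

$$\dot W=-\frac1L\sum_{l=1}^L(WW^\top)^{\frac{l-1}L}\,G\,(W^\top W)^{\frac{L-l}L}. \tag{18}$$

It has an analytic singular value decomposition $W=U\operatorname{diag}(s_i)V^\top$, with $s_i(0)=1$. Every layer has singular values $|s_i|^{1/L}$. With $\tilde Y=U^\top YV$,

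$$\dot s_i=|s_i|^{2-2/L}\,(\tilde Y_{ii}-s_i). \tag{19}$$

The loss does not increase, so $\|G\|$ and $\|W\|$ are bounded by a constant. While $s_i>0$, equation (19) gives $\frac d{du}s_i^{-(1-2/L)}\le C$. Hence $s_i$ stays positive, and

$$s_i(u)^{1-2/L}\ge\frac1{1+Cu},\qquad s_i(u)\ge\frac1{(1+Cu)^2}. \tag{20}$$

We claim that $\inf_{i,u}s_i(u)\ge c'$, for a constant $c'$ independent of $L$.

*Case (a).* Let $Q=UV^\top\in SO(d)$ and $\Omega=V^\top Q^\top\dot QV$. Differentiating the polar decomposition of $W$ gives

$$(s_i+s_j)\,\Omega_{ij}=(U^\top\dot WV)_{ij}-(U^\top\dot WV)_{ji}.$$

By (18), for $i\ne j$ we have $(U^\top\dot WV)_{ij}=m_{ij}\tilde Y_{ij}$, where

$$m_{ij}=m_{ji}=\frac{s_i^2-s_j^2}{L\,\big(s_i^{2/L}-s_j^{2/L}\big)},$$

extended by continuity to $s_i=s_j$. By the mean value theorem, $m_{ij}/(s_i+s_j)=\frac12\zeta^{1-2/L}$ for some $\zeta$ between $s_i$ and $s_j$. Using (20), we get

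$$\frac d{du}\langle Q,Y\rangle=\sum_{i<j}\frac{m_{ij}}{s_i+s_j}\big(\tilde Y_{ij}-\tilde Y_{ji}\big)^2\ \ge\ \frac{\|Q^\top Y-Y^\top Q\|_F^2}{4(1+Cu)}. \tag{21}$$

Consider any $Q\in SO(d)$ for which $Q^\top Y$ is symmetric. The eigenvalues of $Q^\top Y$ are $\pm\sigma_i(Y)$, with an even number of minus signs. So there are two possibilities:

- $Q$ is the polar factor of $Y$, which is the unique maximizer of $\langle Q,Y\rangle$; or
- $\langle Q,Y\rangle\le\|Y\|_*-2\sigma_{d-1}(Y)-2\sigma_d(Y)<\operatorname{tr}Y$.

Let $y=\sigma_{\min}(Y)$. Choose $\beta>0$ so small that $\langle Q,Y\rangle\ge\|Y\|_*-\beta$ implies $v^\top Q^\top Yv\ge y/2$ for all unit vectors $v$. The numerator in (21) is bounded away from zero on the compact set

$$\{Q\in SO(d):\ \operatorname{tr}Y\le\langle Q,Y\rangle\le\|Y\|_*-\beta\}.$$

Recall that $Q(0)=I$, and that $\int_0^\infty du/(1+Cu)$ diverges. Hence there is $u_1=u_1(Y)$ such that $\langle Q(u),Y\rangle\ge\|Y\|_*-\beta$ for all $u\ge u_1$. From then on $\tilde Y_{ii}\ge y/2$. By (19) and (20), at all times

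$$s_i\ge\min\{(1+Cu_1)^{-2},\ y/2\}.$$

*Case (b).* Diagonalize $Y$ unitarily over $\mathbb C$, with eigenvalues $y_j$. Equation (18) has a solution that is diagonal in the same basis, with entries given by

$$\dot w_j=|w_j|^{2-2/L}(y_j-w_j),\qquad w_j(0)=1.$$

Conjugate eigenvalues give conjugate solutions, so this matrix is real. Each $w_j$ stays on the segment from $1$ to $y_j$, which avoids $0$. Solutions of (18) are unique on the set of invertible matrices, so this solution is $W$. The claim follows.

By the claim, every partial product $W_{j:i}$ has singular values between two positive constants. So

$$c'\|G\|_F\le\|\nabla_l\|_F\le C\|G\|_F .$$

The lower bound gives $\dot\phi=-\frac1L\sum_l\|\nabla_l\|_F^2\le-c'\phi$. The upper bound then gives $\int_0^\infty\|\nabla_l\|_F\,du\le R_0$, which proves the lemma. ∎

**The noise.** Let $N_j=(I+M_j)\cdots(I+M_1)$. This is a martingale, and

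$$\mathbb E\|N_L-I\|_F^2=d\big((1+d\nu^2)^L-1\big)\to0.$$

By Doob's inequality, $\max_j\|N_j-I\|\to0$ in probability. Every partial product of the initial layers has the form $N_jN_{i-1}^{-1}$. Hence

$$\mu:=\max_{i\le j}\|(I+M_j)\cdots(I+M_i)-I\|\to0\quad\text{in probability}.$$

**Bounds on a ball.** Write the layers as $W_l=I+M_l+Z_l/L$, and let $\|Z\|_\infty=\max_l\|Z_l\|$. Gradient descent with step size $h/L$ becomes

$$Z_l(t+1)=Z_l(t)-h\nabla_l(t),\qquad Z(0)=0.$$

We allow it to use any target $Y'$ with $\|Y'-Y\|\le1$. The reference flow corresponds to $M=0$ and target $Y$. It satisfies $\frac d{du}\bar Z_l=-\nabla_l$, and $\|\bar Z\|_\infty\le R_0$ by Lemma 4.

Let $R=R_0+3$, and consider the ball $\|Z\|_\infty\le R$. Expand a partial product $W_{j:i}$ in powers of $Z$. A term of degree $k$ contains at most $k+1$ partial products of the initial layers. So $W_{j:i}$ differs from its value at $M=0$ by at most

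$$\sum_{k\ge0}\frac{R^k}{k!}\big((1+\mu)^{k+1}-1\big)=O(\mu)\qquad(\mu\le1).$$

At $M=0$, its singular values lie in $[e^{-2R},e^R]$ when $L\ge2R$. For small $\mu$, all partial products therefore have singular values between two positive constants. Consequently, on the ball:

1. $c'\sqrt\phi\le\|\nabla_l\|_F\le C\sqrt\phi\le C$ for all $l$.
2. Each block $\partial\nabla_l/\partial W_k$ of the Hessian has norm at most $C$. So $\phi$ is $CL$-smooth in the layers, and $Z\mapsto(\nabla_l)_l$ is $C$-Lipschitz in $\|\cdot\|_\infty$.
3. Replacing $(M,Y')$ by $(0,Y)$ changes each $\nabla_l$ by at most $C(\mu+\|Y'-Y\|)$.

**Induction.** We show that $\|Z(t)\|_\infty\le R_0+2$ for all $t$. Suppose this holds through iteration $t$.

If $h_0$ is small, item 1 shows that each step $j\le t$ stays inside the ball. Items 1 and 2 then give

$$\phi(j+1)\le\phi(j)-\frac h{2L}\,g(j)^2\le(1-c'h)\,\phi(j). \tag{22}$$

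Hence $\|Z(j+1)-Z(j)\|_\infty\le Che^{-c'hj/2}$. Choose $u_2=u_2(Y)$ so large that these bounds sum to at most $1$ over $j\ge j_2:=\lceil u_2/h\rceil$.

For $j\le\min\{t+1,j_2\}$, items 1–3 and the discrete Grönwall inequality give the usual error bound for Euler's method:

$$\|Z(j)-\bar Z(hj)\|_\infty\le Ce^{C(u_2+1)}\big(h+\mu+\|Y'-Y\|\big).$$

This is at most $1$ once $h_0$, $\mu$ and $\|Y'-Y\|$ are small enough. Combining the two estimates gives $\|Z(t+1)\|_\infty\le R_0+2$, which completes the induction.

Thus (22) holds at every step. This proves both the decrease condition and the convergence rate. ∎
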